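# A short proof of the linear convergence of Condat-Vu, PDFP and AFBA under calmness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Jiang, Wu, Cai and Zhang on the Condat-Vu, PDFP and AFBA methods for finite-dimensional convex-concave saddle point problems. With their stepsize conditions, each method converges to a saddle point whenever one exists. If the inverse KKT mapping is calm at the origin for this limit, the distance to the solution set decreases Q-linearly and the iterates converge R-linearly. We write the three methods as one extragradient-type step, so that a single brief computation replaces the three separate ones of the original proof. The original explicit ratio is obtained for all large iteration counts, and the same formula holds from the first iteration once the calmness modulus is enlarged. An example shows that this qualification, which the original statement omits, is necessary.

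**Keywords** Primal-dual algorithm · Saddle point problem · Extragradient method · Calmness · Linear convergence

## 1 Introduction

We consider the saddle point problem

$$
\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \mathcal L(x,y):=f(x)+h(x)+\langle Kx,y\rangle-g(y) \tag{1.1}
$$

on finite-dimensional Euclidean spaces. Here $f$ and $g$ are proper, closed and convex, $h$ is convex with an $L_h$-Lipschitz gradient, and $K$ is linear with norm $L$.

Three standard methods for (1.1) are (I) Condat-Vu [4,18], (II) the primal-dual fixed-point method PDFP [3], and (III) the asymmetric forward-backward-adjoint method AFBA [12]. Given stepsizes $\tau,\sigma>0$, each first computes

$$
\begin{aligned}
\bar x^{k+1}&=\operatorname{prox}_{\tau f}\big(x^k-\tau\nabla h(x^k)-\tau K^*y^k\big),\\
y^{k+1}&=\operatorname{prox}_{\sigma g}\big(y^k+\sigma K\bar x^{k+1}+\varepsilon\sigma K(\bar x^{k+1}-x^k)\big),
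\end{aligned}\tag{1.2}
$$

where $\varepsilon=1$ for (I) and $\varepsilon=0$ for (II) and (III). It then sets

$$
x^{k+1}=\begin{cases}
\bar x^{k+1} & \text{for (I)},\\
\operatorname{prox}_{\tau f}\big(x^k-\tau\nabla h(x^k)-\tau K^*y^{k+1}\big) & \text{for (II)},\\
\bar x^{k+1}-\tau K^*(y^{k+1}-y^k) & \text{for (III)}.
\end{cases}\tag{1.3}
$$

Jiang, Wu, Cai and Zhang [9, Theorem 2] proved that all three converge linearly under a calmness condition, with no strong convexity. Most of their proof is spent on a descent inequality [9, Lemma 2], which is stated once but derived separately for each method.

Other analyses cover parts of this result. Latafat and Patrinos [12], Shen et al. [15] and Giselsson [7] obtain linear rates under metric subregularity for general schemes that include Condat-Vu and AFBA. To our knowledge, PDFP, whose correction is a second proximal step, has not been treated in these frameworks. Its original analysis [3] is specific to the method and uses strong convexity for the linear rate. More recently, Dai and Yan [5] have unified ergodic gap bounds for several methods, verifying the descent inequalities one method at a time. Local linear rates for the primal-dual hybrid gradient method on conic programs appear in [6,10], and error bounds for averaged operators are studied in [17].

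Our purpose is to prove the theorem of [9] with less work, keeping its stepsizes, norms and constants. There are three simplifications.

**(i)** In the appropriate metric on $\mathcal X\times\mathcal Y$, each method is described by two subgradients of $f(x)+g(y)$. The first is taken at the predicted point. The second either repeats the first or is taken at the new iterate. Both alternatives give the same inequality, so the descent estimate is proved once, without separate primal and dual estimates or identities for cross terms.

**(ii)** The residual bound needed for the rate also identifies the limit, so no passage to the limit in variational inequalities is needed.

**(iii)** R-linear convergence follows from one triangle inequality, with no series to sum.

The tools are classical. The metric for (I) goes back to He and Yuan [8]. In the primal variable, the corrections (II) and (III) are those of Korpelevich [11] and Tseng [16], with the gradient of $h$ frozen as in [2]. Monteiro and Svaiter [13] analyzed those two classical methods in a common framework. Our computation adapts the extragradient estimate of Nemirovski [14, Lemma 3.1], and the chaining of two subgradient inequalities also occurs for PDFP in [3,9]. The arguments about Fejér monotone sequences are standard [1, Chapter 5], and the residual bound and its combination with calmness follow [9]. Our contribution is the reduction of all three methods to one such estimate.

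One point in [9, Theorem 2] needs correction. Its explicit ratio is built from a local calmness modulus but is asserted for every $k\ge0$. With the modulus fixed in advance, this is false. We prove that ratio for all large $k$, and for every $k\ge 0$ with a larger modulus.

Section 2 fixes the notation, and Sect. 3 contains the proof. Section 4 gives the counterexample, and Sect. 5 concludes.

## 2 Preliminary

### 2.1 Basic concepts and optimality conditions

For a self-adjoint positive definite operator $G$, let $\|u\|_G^2=\langle u,Gu\rangle$, and let $\operatorname{dist}_G$ be the corresponding distance. We omit the subscript for the Euclidean norm.

We use two textbook facts [1]. First, if $\phi$ is proper, closed and convex and $t>0$, then $\operatorname{prox}_{t\phi}$ is nonexpansive and

$$
w=\operatorname{prox}_{t\phi}(a)\iff (a-w)/t\in\partial\phi(w). \tag{2.1}
$$

Second, $\nabla h$ is cocoercive: the vector $w=\nabla h(x)-\nabla h(\hat x)$ satisfies $\|w\|^2\le L_h\langle w,x-\hat x\rangle$. Consequently, for all $x,\bar x,\hat x$,

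$$
\langle\nabla h(x)-\nabla h(\hat x),\bar x-\hat x\rangle\ge-\frac{L_h}{4}\|x-\bar x\|^2. \tag{2.2}
$$

Indeed, the left side is at least $\|w\|^2/L_h-\|w\|\,\|x-\bar x\|$ if $L_h>0$, and it vanishes if $L_h=0$.

For $u=(x,y)$, put

$$
\Phi(u)=f(x)+g(y),\qquad F(u)=(\nabla h(x)+K^*y,\,-Kx),\qquad R(u)=u-\operatorname{prox}_\Phi(u-F(u)).
$$

The KKT mapping $R$ is continuous. The saddle points of (1.1) form the closed set

$$
\widehat{\mathcal U}=\{u:-F(u)\in\partial\Phi(u)\}=R^{-1}(0).
$$

**Assumption 1** The data are as described after (1.1), the set $\widehat{\mathcal U}$ is nonempty, and

$$
\tau\sigma L^2+\tfrac12\tau L_h<1\ \text{ for (I)},\qquad \tau\sigma L^2<1\ \text{ and }\ \tau L_h<2\ \text{ for (II), (III)}. \tag{2.3}
$$

### 2.2 Metrics and calmness

The following operators and constants are those of [9]. For (I), let

$$
G=\begin{pmatrix}\frac1\tau I&-K^*\\-K&\frac1\sigma I\end{pmatrix},\qquad M=G-\begin{pmatrix}\frac{L_h}2I&0\\0&0\end{pmatrix}.
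$$

For (II) and (III), let

$$
G=\begin{pmatrix}\frac1\tau I&0\\0&\frac1\sigma I\end{pmatrix},\qquad M=G-\begin{pmatrix}\frac{L_h}2I&0\\0&\tau KK^*\end{pmatrix}.
$$

Condition (2.3) makes $M$ positive definite; for (I), take a Schur complement. Fix any $\beta\ge\alpha>0$ such that

$$
\alpha\|u\|\le\|u\|_M\le\|u\|_G\le\beta\|u\|\quad\text{for all }u, \tag{2.4}
$$

and define, for $t>0$,

$$
\kappa=\frac1{\alpha^2}\max\Big\{3L_h^2+\frac3{\tau^2}+2L^2,\ 3L^2+\frac2{\sigma^2}\Big\},\qquad
\xi(t)=\sqrt{1-\frac{\alpha^2}{\beta^2(1+t\beta\sqrt\kappa)^2}}\in(0,1).
$$

As in [9, Theorem 2], calmness of $R^{-1}$ at the origin for $u^\infty\in\widehat{\mathcal U}$, with modulus $\theta>0$, means that for some $r>0$,

$$
\operatorname{dist}(u,\widehat{\mathcal U})\le\theta\|R(u)\|\quad\text{whenever }\|u-u^\infty\|\le r. \tag{2.5}
$$

Every number larger than $\theta$ is then also a modulus.

## 3 Linear convergence of the three methods

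Let $u^k=(x^k,y^k)$ and $v^{k+1}=(\bar x^{k+1},y^{k+1})$ be generated by any one of the methods, from an arbitrary $u^0$. When discussing a single iteration, we abbreviate

$$
u=(x,y)=u^k,\qquad v=(\bar x,y^+)=v^{k+1},\qquad u^+=(x^+,y^+)=u^{k+1}.
$$

### 3.1 Global convergence

We begin by writing the methods in a common form. Set

$$
b=(\nabla h(x)+K^*y^+,\,-K\bar x),\qquad
e=\begin{cases}0&\text{for (I)},\\ (K^*(y^+-y),\,0)&\text{for (II), (III)}.\end{cases}
$$

**Lemma 1** *Under Assumption 1, the vectors*

$$
p=G(u-v)-b+e,\qquad q=G(u-u^+)-b
$$

*satisfy $p\in\partial\Phi(v)$, and either $q=p$ or $q\in\partial\Phi(u^+)$.*

*Proof* Written in components,

$$
p=\Big(\frac{x-\bar x}\tau-\nabla h(x)-K^*y,\ \ \frac{y-y^+}\sigma+K\bar x+\varepsilon K(\bar x-x)\Big). \tag{3.1}
$$

By (2.1), the updates (1.2) say that $p\in\partial\Phi(v)$. For (I) and (III), the difference $p-q=G(u^+-v)+e$ vanishes by (1.3). For (II), the second component of $q$ is that of $p$. The first is $(x-x^+)/\tau-\nabla h(x)-K^*y^+$, which lies in $\partial f(x^+)$ by (1.3). □

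The rest of the proof is the same for all three methods.

**Lemma 2** *Under Assumption 1,*

$$
\|u^+-z\|_G^2\le\|u-z\|_G^2-\|u-v\|_M^2\quad\text{for all }z\in\widehat{\mathcal U}, \tag{3.2}
$$

*and*

$$
\|R(v)\|\le\sqrt\kappa\,\|u-v\|_M. \tag{3.3}
$$

*Proof* Let $z=(\hat x,\hat y)\in\operatorname{dom}\Phi$ and $\delta=u^+-v$. Lemma 1 gives

$$
\Phi(z)-\Phi(v)\ge\langle p,u^+-v\rangle+\langle q,z-u^+\rangle=\langle q,z-v\rangle+\langle p-q,\delta\rangle.
$$

This is one subgradient inequality if $q=p$, and the sum of two if $q\in\partial\Phi(u^+)$. Put $E(z)=\Phi(v)-\Phi(z)+\langle b,v-z\rangle$. Substituting $q=G(u-u^+)-b$ and $p-q=G\delta+e$, we obtain

$$
\begin{aligned}
2E(z)&\le2\langle G(u-u^+),v-z\rangle-2\|\delta\|_G^2-2\langle e,\delta\rangle\\
&=\|u-z\|_G^2-\|u^+-z\|_G^2-\|u-v\|_G^2-\|\delta\|_G^2-2\langle e,\delta\rangle\\
&\le\|u-z\|_G^2-\|u^+-z\|_G^2-\|u-v\|_G^2+\|e\|_{G^{-1}}^2\\
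&=\|u-z\|_G^2-\|u^+-z\|_G^2-\|u-v\|_M^2-\tfrac{L_h}2\|x-\bar x\|^2.
\end{aligned}\tag{3.4}
$$

The second line follows by expanding the squares about $v$, the third from $\|\delta+G^{-1}e\|_G^2\ge0$, and the fourth from the definitions of $e$ and $M$.

If $z\in\widehat{\mathcal U}$, then $-F(z)\in\partial\Phi(z)$, so

$$
E(z)\ge\langle b-F(z),v-z\rangle=\langle\nabla h(x)-\nabla h(\hat x),\bar x-\hat x\rangle\ge-\tfrac{L_h}4\|x-\bar x\|^2.
$$

Here the two terms containing $K$ cancel, and the last step is (2.2). Together with (3.4), this proves (3.2).

Next, $p\in\partial\Phi(v)$ means $v=\operatorname{prox}_\Phi(v+p)$. Nonexpansiveness and (3.1) therefore give

$$
\begin{aligned}
\|R(v)\|^2&\le\|p+F(v)\|^2\\
&=\Big\|\frac{x-\bar x}\tau+\big(\nabla h(\bar x)-\nabla h(x)\big)+K^*(y^+-y)\Big\|^2+\Big\|\frac{y-y^+}\sigma+\varepsilon K(\bar x-x)\Big\|^2\\
&\le\Big(\frac3{\tau^2}+3L_h^2+2L^2\Big)\|x-\bar x\|^2+\Big(3L^2+\frac2{\sigma^2}\Big)\|y-y^+\|^2.
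\end{aligned}
$$

The last expression is at most $\kappa\alpha^2\|u-v\|^2\le\kappa\|u-v\|_M^2$. □

From now on, write

$$
s_k=\|u^k-v^{k+1}\|_M,\qquad d_k=\operatorname{dist}_G(u^k,\widehat{\mathcal U}).
$$

Theorems 1 and 2 below correspond to parts (1) and (2) of [9, Theorem 2].

**Theorem 1** *Under Assumption 1, the sequences $\{u^k\}$ and $\{v^k\}$ of each of the three methods converge to a common limit $u^\infty\in\widehat{\mathcal U}$.*

*Proof* By (3.2), $\{u^k\}$ is bounded and $\sum_k s_k^2<\infty$. Hence $u^k-v^{k+1}\to0$, and $R(v^{k+1})\to0$ by (3.3). Let $u^\infty$ be a cluster point of $\{u^k\}$. Continuity of $R$ gives $R(u^\infty)=0$. By (3.2), the sequence $\|u^k-u^\infty\|_G$ is then nonincreasing. It tends to zero because a subsequence does. □

### 3.2 Linear convergence

**Theorem 2** *Let Assumption 1 hold, and let the calmness condition (2.5) hold at the limit $u^\infty$. Then each of the three methods has the following properties.*

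*(1) For every $k$ with $\|v^{k+1}-u^\infty\|\le r$, and hence for all large $k$,*

$$
d_{k+1}\le\xi(\theta)\,d_k.
$$

*(2) There is a modulus $\theta'\ge\theta$, which may depend on $u^0$, such that for all $k\ge0$,*

$$
d_{k+1}\le\xi(\theta')\,d_k\qquad\text{and}\qquad\|u^k-u^\infty\|_G\le2d_k\le2d_0\,\xi(\theta')^k.
$$

*Proof* Suppose that an index $k$ and a number $t>0$ satisfy

$$
\operatorname{dist}(v^{k+1},\widehat{\mathcal U})\le t\|R(v^{k+1})\|. \tag{3.5}
$$

By (2.4) and (3.3),

$$
d_k\le\beta\big(\|u^k-v^{k+1}\|+\operatorname{dist}(v^{k+1},\widehat{\mathcal U})\big)\le\beta\Big(\frac1\alpha+t\sqrt\kappa\Big)s_k\le\frac\beta\alpha\big(1+t\beta\sqrt\kappa\big)s_k.
$$

Thus $s_k^2\ge(1-\xi(t)^2)d_k^2$. Let $z^k\in\widehat{\mathcal U}$ be nearest to $u^k$ in the $G$-norm. Taking $z=z^k$ in (3.2) yields

$$
d_{k+1}^2\le d_k^2-s_k^2\le\xi(t)^2d_k^2.
$$

By calmness, (3.5) holds with $t=\theta$ whenever $\|v^{k+1}-u^\infty\|\le r$. By Theorem 1, this excludes only finitely many indices, which proves (1).

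At each excluded index, (3.5) holds for some finite $t$, since its left side vanishes when $R(v^{k+1})=0$. Let $\theta'$ be the largest of these values and $\theta$. Then $d_{k+1}\le\xi(\theta')d_k$ for all $k\ge0$.

Finally, (3.2) gives $\|u^j-z^k\|_G\le d_k$ for all $j\ge k$. Letting $j\to\infty$, we find

$$
\|u^k-u^\infty\|_G\le\|u^k-z^k\|_G+\|z^k-u^\infty\|_G\le2d_k.\qquad\square
$$

The proof of the main result is complete. The following remarks record by-products.

*Remark 1* Under the hypotheses of Theorem 2, the iterates even converge Q-linearly. We have $s_k^2\ge\frac14(1-\xi(\theta')^2)\|u^k-u^\infty\|_G^2$, so (3.2) with $z=u^\infty$ gives

$$
\|u^{k+1}-u^\infty\|_G\le\tfrac12\sqrt{3+\xi(\theta')^2}\ \|u^k-u^\infty\|_G\quad\text{for all }k\ge0.
$$

The corresponding fact for averaged operators is known; see the discussion in [10, Sect. 4].

*Remark 2* The ergodic bound of [9, Theorem 1] also follows from (3.4). Let Assumption 1 hold, and suppose that (2.3) remains true with $2L_h$ in place of $L_h$. Then $\|u-v\|_M^2\ge\frac{L_h}2\|x-\bar x\|^2$. For $z=(\hat x,\hat y)\in\operatorname{dom}\Phi$, convexity and smoothness of $h$ give

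$$
\mathcal L(\bar x,\hat y)-\mathcal L(\hat x,y^+)\le E(z)+\tfrac{L_h}2\|x-\bar x\|^2\le\tfrac12\|u-z\|_G^2-\tfrac12\|u^+-z\|_G^2.
$$

By summation and Jensen's inequality, the average $(X^N,Y^N)$ of $v^1,\dots,v^N$ satisfies

$$
\mathcal L(X^N,\hat y)-\mathcal L(\hat x,Y^N)\le\frac{\|u^0-z\|_G^2}{2N}.
$$

## 4 An example on the role of the starting point

If $3d_0\le\alpha r$, one may take $\theta'=\theta$ in Theorem 2. Indeed, $s_k\le d_k\le d_0$, so $\|v^{k+1}-u^\infty\|\le(s_k+2d_k)/\alpha\le r$ for every $k$. For distant starting points, however, the modulus may have to be enlarged.

Let $\mathcal X=\mathcal Y=\mathbb R$, $f(x)=|x|$, $h=0$ and $K=1$, and let $g$ be the indicator function of $\{0\}$. Fix stepsizes with $\tau\sigma<1$. Assumption 1 holds for all three methods, and $\widehat{\mathcal U}=\{(0,0)\}$. Moreover,

$$
R(x,y)=\big(x-\operatorname{prox}_{|\cdot|}(x-y),\,y\big)=(x,y)\quad\text{if }|x-y|\le1,
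$$

so (2.5) holds with $\theta=1$ and $r=1/2$.

Start from $u^0=(a,0)$ with $a>\tau$. Each method gives $u^1=(a-\tau,0)$, and therefore

$$
\frac{d_1}{d_0}=1-\frac\tau a.
$$

For large $a$, this exceeds $\xi(1)$, as well as any other constant below one that is independent of $u^0$. Thus the assertion "for all $k\ge0$" in [9, Theorem 2] requires a modulus that may depend on the starting point, as in Theorem 2(2). The estimate from which that assertion is drawn, [9, (3.41)], is itself derived only for large $k$.

## 5 Conclusions

Condat-Vu, PDFP and AFBA share the two-subgradient description of Lemma 1. Under Assumption 1, this description yields one descent inequality and one residual bound. These two estimates give convergence and, under calmness at the limit, the linear rates of [9], with the necessary correction for the initial iterations. The proof uses only elementary convex analysis and the cocoercivity of $\nabla h$.

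## References

1. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
2. Briceño-Arias, L.M., Davis, D.: Forward-backward-half forward algorithm for solving monotone inclusions. SIAM J. Optim. **28**, 2839–2871 (2018)
3. Chen, P., Huang, J., Zhang, X.: A primal-dual fixed point algorithm for minimization of the sum of three convex separable functions. Fixed Point Theory Appl. **2016**, 1–18 (2016)
4. Condat, L.: A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms. J. Optim. Theory Appl. **158**, 460–479 (2013)
5. Dai, S., Yan, M.: Unified ergodic primal-dual gap rates with unhalved primal stepsizes. arXiv:2606.21482 (2026)
6. Ding, L., Lu, H., Yang, J.: On the local linear convergence of operator splitting methods for conic programming. arXiv:2608.16054 (2026)
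7. Giselsson, P.: Nonlinear forward-backward splitting with projection correction. SIAM J. Optim. **31**, 2199–2226 (2021)
8. He, B., Yuan, X.: Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective. SIAM J. Imaging Sci. **5**, 119–149 (2012)
9. Jiang, F., Wu, Z., Cai, X., Zhang, H.: Unified linear convergence of first-order primal-dual algorithms for saddle point problems. Optim. Lett. **16**, 1675–1700 (2022)
10. Jiang, X.: Local linear convergence of the primal-dual hybrid gradient algorithm for semidefinite programming. arXiv:2607.08035 (2026)
11. Korpelevich, G.M.: The extragradient method for finding saddle points and other problems. Ekon. Mat. Metody **12**, 747–756 (1976)
12. Latafat, P., Patrinos, P.: Asymmetric forward-backward-adjoint splitting for solving monotone inclusions involving three operators. Comput. Optim. Appl. **68**, 57–93 (2017)
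13. Monteiro, R.D.C., Svaiter, B.F.: Complexity of variants of Tseng's modified F-B splitting and Korpelevich's methods for hemivariational inequalities with applications to saddle-point and convex optimization problems. SIAM J. Optim. **21**, 1688–1720 (2011)
14. Nemirovski, A.: Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. SIAM J. Optim. **15**, 229–251 (2004)
15. Shen, L., Sun, P., Wang, Y., Liu, W., Zhang, T.: An algorithmic framework of variable metric over-relaxed hybrid proximal extra-gradient method. arXiv:1805.06137 (2018)
16. Tseng, P.: A modified forward-backward splitting method for maximal monotone mappings. SIAM J. Control Optim. **38**, 431–446 (2000)
17. van Treek, K., Peña, J.F., Vera, J.C., Zuluaga, L.F.: Linear convergence and error bounds for optimization without strong convexity. arXiv:2510.27540 (2025)
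18. Vũ, B.C.: A splitting algorithm for dual monotone inclusions involving cocoercive operators. Adv. Comput. Math. **38**, 667–681 (2013)
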